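# The Best Possible Convergence Rate for a Penalized Heat Transfer Problem with Unilateral Constraints in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary heat transfer problem with a unilateral constraint, in which the temperature prescribed on a measurable part of the boundary is replaced by a heat transfer condition with coefficient $1/\lambda_n$. Sofonea and Tarzia proved that the states, and a subsequence of the optimal states, converge in $H^1$ as $\lambda_n\to0$. We determine how fast this convergence can be in a smooth, simply connected planar domain. We assume that the prescribed temperature is a positive constant, the outward flux is nonnegative and the source in the limit problem is nonpositive. Then, for every admissible measurable partition of the boundary, the error is at least $c\,\lambda_n^{1/2}|\log\lambda_n|^{-1/4}$ for large $n$. This bound is optimal. For zero flux and source, this rate and every slower one is the exact order of the error for some partition, along a subsequence. Thus rough sets can beat the order $\lambda_n^{1/2}$ known for arcs. For a fixed source, they cannot do so along a whole sequence with bounded ratios $\lambda_n/\lambda_{n+1}$. Finally, the same bound holds for optimal states when the limit control is nonpositive, and it is attained for a suitable target.

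## 1. Introduction

A prescribed boundary temperature is an idealization. In practice it is approached by letting the body exchange heat with its surroundings through a large transfer coefficient. In numerical analysis the same device is the boundary penalty method. In both settings one needs to know the size of the resulting error, and whether it can be reduced by a good choice of the surface through which heat is exchanged.

We study this question for the model in Section 6 of Sofonea and Tarzia [13]. Let $\Omega$ be a bounded domain whose boundary $\Gamma$ is divided into three disjoint measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$. Given a temperature $b$, a flux $q$ and a source $f$, put

$$V=\{v\in H^1(\Omega): v=0\text{ on }\Gamma_1\},\quad \widetilde K=\{v\in V: v\ge0\text{ in }\Omega\},\quad K=\{v\in\widetilde K: v=b\text{ on }\Gamma_2\},$$

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad \ell(v)=\int_{\Gamma_3}qv\,da-\int_\Omega fv\,dx.$$

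**Problem $\mathcal P$.** *Find $u$ such that*

$$u\in K,\qquad a(u,v-u)+\ell(v-u)\ge0\qquad\forall\,v\in K.\tag{1.1}$$

Let $\lambda_n>0$, and let $\ell_n$ be the functional $\ell$ with a source $f_n$ in place of $f$.

**Problem $\mathcal P_n$.** *Find $u_n$ such that*

$$u_n\in\widetilde K,\qquad a(u_n,v-u_n)+\ell_n(v-u_n)\ge\frac1{\lambda_n}\int_{\Gamma_2}(b-u_n)(v-u_n)\,da\qquad\forall\,v\in\widetilde K.\tag{1.2}$$

Using the source as a control leads to two further problems.

**Problem $\mathcal Q$.** *Among the pairs $(u,f)\in K\times L^2(\Omega)$ which satisfy (1.1), find a minimizer $(u^*,f^*)$ of $\omega\|u-\phi\|_{L^2(\Omega)}^2+\delta\|f\|_{L^2(\Omega)}^2$.*

**Problem $\mathcal Q_n$.** *Among the pairs $(u_n,f_n)\in\widetilde K\times L^2(\Omega)$ which satisfy (1.2), find a minimizer $(u_n^*,f_n^*)$ of $\omega_n\|u_n-\phi_n\|_{L^2(\Omega)}^2+\delta_n\|f_n\|_{L^2(\Omega)}^2$.*

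Theorem 8 of [13], a version of earlier results of Boukrouche and Tarzia [4], gives $u_n\to u$ in $V$ as $\lambda_n\to0$. It also gives $u_n^*\to u^*$ in $V$ along a subsequence. It provides no rate, and neither does the recent double limit theorem [2] for a related hemivariational inequality.

Rates are known for linear problems in regular geometries. The explicit solutions of Bollati, Gariboldi and Tarzia [3] converge with order $\lambda_n$. The work closest to ours is that of Costabel and Dauge [5], on a planar domain whose boundary consists of a Robin arc and a Neumann arc. They proved that the $H^1$ error is $O(\lambda_n^{1/2})$ and that this estimate cannot be improved in general. Gravina and Leoni [9] recovered the estimate by Gamma-convergence. Both papers rely on the singular expansion of the solution at the ends of the arcs. No such expansion is available for the measurable sets allowed in [13].

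We show that, for measurable partitions of a planar boundary, the threshold is

$$\rho(\lambda)=\lambda^{1/2}\,|\log\lambda|^{-1/4}.\tag{1.3}$$

We have three aims. The first is to prove that $\|u_n-u\|_V\ge c\,\rho(\lambda_n)$ for *every* partition, under the geometric and sign assumptions (2.1)–(2.5) below. This is Theorem 5. The second is to construct partitions which attain this rate, or any slower one, along a subsequence. This is Theorem 7. The third is to obtain the lower bound and its optimality for optimal pairs, in Theorem 8. To our knowledge these results are new even for the linear problem. The proof of the lower bound is two-dimensional, and we make no claim in dimension three.

Two known ideas enter the proofs. The lower bound uses a conformal map onto a radially slit disc. Such maps, related to the comb maps of Akhiezer and Levin, are a classical tool for the Green functions of closed sets; see [1, 7]. Here the map is built variationally for a measurable set and is used to produce test functions. The examples use the relaxation of a set to a density, which is standard in optimal design (see [11] for Robin coefficients), together with Baire's theorem.

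Section 2 lists the assumptions and the tools. Section 3 contains the lower bound and Section 4 the examples. Section 5 treats optimal pairs and gives a physical interpretation.

## 2. Problem statement and preliminaries

We write $|S|$ for the length of a set $S\subset\Gamma$, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\|\cdot\|_V$ for the $H^1$ norm. We identify $\mathbb R^2$ with $\mathbb C$ and denote the unit disc by $\mathbb D$. The letters $c,C$ stand for positive constants which may depend on the data, including the partition, but not on $n$ or on the parameter $r$ used below. The basic assumptions are

$$\Omega\subset\mathbb R^2\text{ is a bounded, simply connected domain of class }C^\infty,\tag{2.1}$$

$$|\Gamma_1|>0,\qquad|\Gamma_2|>0,\qquad b\text{ is a positive constant},\qquad K\ne\emptyset,\tag{2.2}$$

$$q\in L^2(\Gamma_3),\qquad f\in L^2(\Omega),\qquad\{f_n\}\text{ is bounded in }L^2(\Omega),\tag{2.3}$$

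$$0<\lambda_n<1,\qquad\lambda_n\to0.\tag{2.4}$$

A partition is called admissible if (2.2) holds. For the lower bound we add the sign conditions of [4, Lemma 3.2]:

$$q\ge0\ \text{ on }\Gamma_3,\qquad f\le0\ \text{ in }\Omega.\tag{2.5}$$

They imply that $\ell(v)\ge0$ for $v\ge0$. No sign is imposed on $f_n$. For the control problems we assume that

$$\omega_n,\delta_n>0,\qquad\omega_n\to\omega>0,\qquad\delta_n\to\delta>0,\qquad\phi_n\to\phi\ \text{ in }L^2(\Omega).\tag{2.6}$$

We need the following part of [13, Theorem 8].

**Theorem 1.** *Assume (2.1)–(2.4). Then Problems $\mathcal P$ and $\mathcal P_n$ have unique solutions, and $u_n\to u$ in $V$ if $f_n\rightharpoonup f$ in $L^2(\Omega)$. Under (2.6), Problems $\mathcal Q$ and $\mathcal Q_n$ have solutions.*

The next lemma collects standard order properties; compare [4, Lemma 3.2].

**Lemma 2.** *Assume (2.1)–(2.5). Then $u\le b$, and $b-u$ has a positive lower bound on each compact subset of $\Omega$. If $f_n=f$, then $u_n\le u$.*

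*Proof.* The choice $v=\min(u,b)$ in (1.1) gives $\nabla(u-b)^+=0$, so $u\le b$.

Let $0\le\psi\in C_c^\infty(\Omega)$ and $t>0$. The choice $v=(u-t\psi)^+$ gives $a(u,\min(u,t\psi))\le0$, and hence $\int_{\{u>t\psi\}}\nabla u\cdot\nabla\psi\,dx\le0$. Letting $t\to0$ we get $a(u,\psi)\le0$. Thus $b-u$ is nonnegative and superharmonic. It is not zero, since its trace on $\Gamma_1$ is $b$. The strong minimum principle gives the second assertion.

If $f_n=f$, the choice $v=\min(u_n,b)$ in (1.2) gives $u_n\le b$. Therefore $\psi=(u_n-u)^+$ vanishes on $\Gamma_1\cup\Gamma_2$. We take $v=u+\psi$ in (1.1) and $v=u_n-\psi$ in (1.2) and add. This yields $a(\psi,\psi)\le0$. $\square$

We use three classical facts from function theory.

**(F1)** Under (2.1), a conformal map of $\Omega$ onto $\mathbb D$ extends to a smooth diffeomorphism of the closures [12, Theorems 3.5 and 3.6].

**(F2)** Let $\Theta$ be holomorphic in $\mathbb D$, with $\Theta(0)=0$, $\Theta'(0)\neq0$ and $\operatorname{Re}(\zeta\Theta'/\Theta)>0$. Then $\Theta$ is injective and its image is starlike with respect to $0$ [6, Theorem 2.10].

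**(F3)** Let $P$ be holomorphic in $\mathbb D$ with $\operatorname{Re}P>0$. Then $|P(\zeta)|\le2|P(0)|/(1-|\zeta|)$. Moreover, for $0<t<1$ and $A>0$, the set $\{\vartheta\in(0,2\pi):|P(te^{i\vartheta})|\ge A\}$ has measure at most $C|P(0)|/A$, with an absolute constant $C$. These follow from Schwarz's lemma and from Kolmogorov's inequality [8, Chapter III, §2].

We also need two trace estimates for $v\in H^1(\Omega)$:

$$\int_S|v|\,da\le C\,t\,|\log t|^{1/2}\|v\|_V\qquad\text{if }S\subset\Gamma,\ |S|\le t\le\tfrac12,\tag{2.7}$$

$$\|v-v_J\|_{L^4(J)}\le C|J|^{1/4}\|v\|_V\qquad\text{if }J\subset\Gamma\text{ is an arc}.\tag{2.8}$$

Here $v_J$ is the mean of $v$ on $J$. To prove (2.7), split the Fourier series of the trace at the frequency $1/t$. The low part is bounded by $C|\log t|^{1/2}\|v\|_V$, and the high part has $L^2$ norm at most $Ct^{1/2}\|v\|_V$. Inequality (2.8) follows by scaling from the embedding $H^{1/2}(0,1)\subset L^4(0,1)$, since the $H^{1/2}$ seminorm is scale invariant.

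Finally, for $y,v\in H^1(\Omega)$ and $k>0$, Young's inequality gives

$$a\big(y,(v-ky)^+\big)=\int_{\{v>ky\}}\big(\nabla y\cdot\nabla v-k|\nabla y|^2\big)\,dx\le\frac1{4k}\|\nabla v\|^2.\tag{2.9}$$

## 3. A lower bound

When $\Gamma_2$ is an arc, a flux of size $r$ passes through an end piece of length $r^2$. A measurable set need not have end points. The following lemma provides a substitute. Put

$$W=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_2\}.$$

**Lemma 3.** *Assume (2.1) and (2.2). There exist an open set $\Omega_0\Subset\Omega$, a bounded nonnegative function $g\in W$, a continuous linear functional $\sigma$ on $H^1(\Omega)$, and functions $\chi_r\in H^1(\Omega)$, $0<r\le r_0$, with the following properties.*

a) *If $v\ge0$ on $\Gamma_2$, then $\sigma(v)\ge0$. In particular, $\sigma$ vanishes on $W$.*

b) *If $v=0$ in $\Omega_0$, then $\sigma(v)=-a(g,v)$.*

c) *$0\le\chi_r\le1$, $\ \|\nabla\chi_r\|\le C$ and $\sigma(\chi_r)=r$.*

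d) *$\|\chi_r\|\le Cr^2$ and $|\{x\in\Gamma:\chi_r(x)>0\}|\le Cr^2$.*

*Proof.* By (F1) and the conformal invariance of $a$, we may assume that $\Omega=\mathbb D$. We proceed in four steps.

i) *The functional.* Since $|\Gamma_2|>0$, there is a unique $h\in W$ such that $a(h,v)=\int_\Gamma v\,da$ for all $v\in W$. It is harmonic, and testing with $h^-$ shows that $h\ge0$. If $v_0\in K$, then $(b-v_0)^+$ belongs to $W$ and its integral over $\Gamma$ is at least $b|\Gamma_1|$. Hence $h\neq0$, and so $h>0$ in $\mathbb D$. Define

$$\sigma(v)=\int_\Gamma v\,da-a(h,v).$$

This functional vanishes on $W$. If $v\ge0$ on $\Gamma_2$, then $v-(v-kh)^+\in W$, and (2.9) gives

$$\sigma(v)=\sigma\big((v-kh)^+\big)\ge-\frac1{4k}\|\nabla v\|^2.$$

Letting $k\to\infty$ proves a).

ii) *A starlike map.* Let $H$ be holomorphic with $\operatorname{Re}H=h$, and put $\Theta(\zeta)=\zeta e^{-H(\zeta)}$. For $\xi\in\mathbb D$ consider the positive harmonic function

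$$p_\xi(\zeta)=\frac1{2\pi}\operatorname{Re}\frac{1+\bar\xi\zeta}{1-\bar\xi\zeta}.$$

Expansion in power series gives $\int_\Gamma p_\xi\,da=1$ and $a(h,p_\xi)=\operatorname{Re}(\xi H'(\xi))$. Therefore

$$\operatorname{Re}\frac{\xi\Theta'(\xi)}{\Theta(\xi)}=1-\operatorname{Re}(\xi H'(\xi))=\sigma(p_\xi)\ge0.$$

This harmonic function of $\xi$ equals $1$ at the origin, so it is positive. By (F2), $\Theta$ maps $\mathbb D$ conformally onto a starlike subdomain of $\mathbb D$.

Since $|\Theta'(0)|=e^{-h(0)}<1$, the image is not the whole disc. After adding an imaginary constant to $H$, we may assume that it omits a point $\alpha_1\in(0,1)$. Being starlike, it satisfies

$$\Theta(\mathbb D)\cap[\alpha_1,1)=\emptyset.\tag{3.1}$$

The image also contains a closed disc $\{|w|\le\alpha_0\}$, whose preimage is compact. Hence $|\Theta|>\alpha_0$ near $\Gamma$, and $h=\log|\zeta/\Theta|$ is bounded. We set

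$$g=h+\min\big(\log(1/|\zeta|),\log2\big),\qquad\Omega_0=\{|\zeta|<1/2\}.$$

Green's formula for $\log(1/|\zeta|)$ in $\mathbb D\setminus\Omega_0$ gives b).

iii) *The test functions.* For $r\le1/4$ let $\eta_r(t)=(1-|t|/r)^+$ and

$$\chi_r=\eta_r(\arg\Theta)\,\eta_r(1-|\Theta|),$$

with the argument taken in $(-\pi,\pi]$. Thus $\chi_r=\Phi_r\circ\Theta$, where $\Phi_r$ has Lipschitz constant $C/r$ and is supported in $\{|w-1|\le2r\}$. Since $\Theta$ is conformal and injective, $\|\nabla\chi_r\|\le C$.

Let $\kappa$ be a Lipschitz function which vanishes near $0$ and equals $1$ on $[\alpha_0,1]$. Put $\widetilde\chi=\eta_r(\arg\Theta)\,\kappa(|\Theta|)\in H^1(\mathbb D)$. Then $|\widetilde\chi-\chi_r|$ is bounded by a multiple of $1-|\Theta|$. Near $\Gamma$ we have $1-|\Theta|\le-\log|\Theta|=g$. Hence $\widetilde\chi-\chi_r\in W$, and Green's formula gives

$$\sigma(\chi_r)=\sigma(\widetilde\chi)=\lim_{t\to1}\int_0^{2\pi}\widetilde\chi(te^{i\vartheta})\,\big(1-t\,\partial_th(te^{i\vartheta})\big)\,d\vartheta.$$

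For $t$ close to $1$ the first factor is $\eta_r(\arg\Theta)$. The second factor is the $\vartheta$-derivative of a continuous argument of $\Theta(te^{i\vartheta})$, and this argument increases by $2\pi$. So the integral equals $\int_{-\pi}^{\pi}\eta_r=r$. This proves c).

iv) *Size of the support.* Put

$$M=\frac{1-\Theta}{1+\Theta},\qquad\beta=\frac{1-\alpha_1}{1+\alpha_1}.$$

Then $\operatorname{Re}M>0$ and, by (3.1), $M$ omits $(0,\beta]$. Thus $M^2-\beta^2$ omits $(-\infty,0]$ and has a holomorphic square root $F$ with $\operatorname{Re}F>0$. The function

$$P=\frac1{F-i\beta}+\frac1{F+i\beta}=\frac{2F}{M^2}$$

also has positive real part.

Let $r\le r_0=\beta/4$. Where $\chi_r>0$ we have $|M|\le2r$, hence $|F|\ge\beta/2$ and $|P|\ge\beta/(4r^2)$. By (F3), the set $\{\vartheta:\chi_r(te^{i\vartheta})>0\}$ has measure at most $Cr^2$ for every $t<1$, and it is empty unless $1-t\le Cr^2$. This gives $\|\chi_r\|^2\le Cr^4$. Along a sequence $t\to1$, the functions $\chi_r(te^{i\vartheta})$ converge almost everywhere to the trace of $\chi_r$. Fatou's lemma then gives the second part of d). $\square$

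We now apply these functions to the two variational inequalities. Denote the error and the penalized flux by

$$E_n=\|u_n-u\|_V,\qquad s_n=\frac{b-u_n}{\lambda_n}=\frac{u-u_n}{\lambda_n}\quad\text{on }\Gamma_2,$$

and put $S_r=\{x\in\Gamma_2:\chi_r(x)>0\}$. Then $|S_r|\le Cr^2$.

**Proposition 4.** *Assume (2.1)–(2.5). There exists $r_1>0$ such that*

$$c\,r\le CE_n+\int_{S_r}|s_n|\,da\qquad\forall\,n\in\mathbb N,\ \ 0<r\le r_1.\tag{3.2}$$

*Proof.* i) *Comparison of the states.* By Lemma 2 we can fix $\gamma>0$ such that $\gamma g\le b$ in $\Omega$ and such that

$$y=b-u-\gamma g\in W$$

has a positive lower bound in $\Omega_0$. We claim that $y\ge0$.

The function $y^-=(u+\gamma g-b)^+$ satisfies $0\le y^-\le u$. It vanishes on $\Gamma_1\cup\Gamma_2$ and in $\Omega_0$. Thus $u-y^-\in K$, and (1.1) gives $a(u,y^-)\le-\ell(y^-)\le0$. Lemma 3 gives $a(g,y^-)=-\sigma(y^-)=0$. Hence $a(y^-,y^-)=a(u+\gamma g,y^-)\le0$, which proves the claim.

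ii) *Comparison of the fluxes.* We show that

$$a(u,\psi)+\ell(\psi)\ge\gamma\,\sigma(\psi)\qquad\forall\,\psi\in\widetilde K\cap L^\infty(\Omega).\tag{3.3}$$

Let $\psi_k=(\psi-ky)^+$, with $k$ so large that $\psi_k=0$ in $\Omega_0$. The difference $\psi-\psi_k=\min(\psi,ky)$ is nonnegative and vanishes on $\Gamma_1\cup\Gamma_2$. Therefore $u+\psi-\psi_k\in K$ and $\sigma(\psi_k)=\sigma(\psi)$. Using (1.1), (2.5), Lemma 3 b) and (2.9), we obtain

$$a(u,\psi)+\ell(\psi)\ge a(u,\psi_k)=-\gamma\,a(g,\psi_k)-a(y,\psi_k)\ge\gamma\,\sigma(\psi)-\frac1{4k}\|\nabla\psi\|^2.$$

Letting $k\to\infty$ gives (3.3).

iii) *Conclusion.* We may assume that $E_n\le1$, since otherwise (3.2) is trivial. Let $\psi=\min(u_n,b\chi_r)$. Then $\psi$ is bounded, both $\psi$ and $u_n-\psi$ belong to $\widetilde K$, and

$$\|\nabla\psi\|\le C,\qquad\|\psi\|\le Cr^2.$$

The choice $v=u_n-\psi$ in (1.2) gives $a(u_n,\psi)+\ell_n(\psi)\le\int_{\Gamma_2}s_n\psi\,da$. Together with (3.3) and (2.3), this yields

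$$\gamma\,\sigma(\psi)\le a(u-u_n,\psi)+\int_\Omega(f_n-f)\psi\,dx+\int_{\Gamma_2}s_n\psi\,da\le CE_n+Cr^2+b\int_{S_r}|s_n|\,da.$$

On $\Gamma_2$ we have $u=b$, so $\psi\ge b\chi_r-|u-u_n|$ there. Parts a) and c) of Lemma 3 give $\sigma(\psi)\ge br-CE_n$. For small $r$ the term $Cr^2$ can be absorbed, and (3.2) follows. $\square$

We can now prove the lower bound.

**Theorem 5.** *Assume (2.1)–(2.5).*

a) *There exists $c>0$ such that, for all sufficiently large $n$,*

$$\|u_n-u\|_V\ge c\,\lambda_n^{1/2}|\log\lambda_n|^{-1/4}.\tag{3.4}$$

b) *If, in addition, $f_n=f$ for all $n$ and $\sup_n\lambda_n/\lambda_{n+1}<\infty$, then*

$$\limsup_{n\to\infty}\lambda_n^{-1/2}\|u_n-u\|_V>0.$$

*Proof.* a) We apply (2.7) to $u-u_n$ on $S_r$. For small $r$, inequality (3.2) becomes

$$c\,r\le CE_n\Big(1+\frac{r^2|\log r|^{1/2}}{\lambda_n}\Big).$$

Take $r=\rho(\lambda_n)$. For large $n$ we have $|\log r|\le|\log\lambda_n|$, so the bracket is at most $2$. This proves (3.4).

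b) Suppose that $E_n^2/\lambda_n\to0$. We pass to a subsequence by choosing, after each selected index, the first later one at which $\lambda_n$ has at least halved. We may thus assume that $2\le\lambda_n/\lambda_{n+1}\le C$. Put $N_n=\int_{\Gamma_2}s_n^2\,da$. We derive two incompatible estimates for $N_n$.

i) *A lower estimate.* Let $s_n^\#$ be the decreasing rearrangement of $|s_n|$. Since $|S_r|\le Cr^2$ and $E_n=o(\lambda_n^{1/2})$, Proposition 4 provides $t_1>0$ such that, for large $n$,

$$\frac1t\int_0^ts_n^\#\ge c\,t^{-1/2}\qquad\text{for }\lambda_n\le t\le t_1.$$

By Hardy's inequality, the integral over $(0,\infty)$ of the square of the left-hand side is at most $4N_n$. Hence, for large $n$,

$$N_n\ge c\log(t_1/\lambda_n)\ge c\,n.\tag{3.5}$$

ii) *An upper estimate.* By Lemma 2, $0\le u_n\le u\le b$. Put $D_n=E_n+E_{n+1}$ and

$$w=(u-u_n)+\frac{\lambda_n}{\lambda_{n+1}}(u-u_{n+1}),\qquad m=\min(1,2u_n/b).$$

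Then $w\in\widetilde K$ is bounded, $\|w\|_V\le CD_n$, and $w=\lambda_n(s_n+s_{n+1})$ on $\Gamma_2$. The choice $v=u_n+w^2(b-u_n)$ in (1.2) gives

$$\|w\nabla u_n\|^2\le2b\,\|w\nabla u_n\|\,\|\nabla w\|+b\,\ell(w^2).$$

The embeddings of $V$ in $L^4(\Omega)$ and $L^4(\Gamma)$ give $\ell(w^2)\le CD_n^2$. Hence $\|w\nabla u_n\|\le CD_n$, and so $\|\nabla(mw)\|\le CD_n$.

Next we test Problem $\mathcal P_{n+1}$ with $u_{n+1}+mw$. We test Problem $\mathcal P_n$ with $u_n-t\,mw$, which belongs to $\widetilde K$ for small $t>0$. The two inequalities give

$$\int_{\Gamma_2}(s_{n+1}-s_n)\,mw\,da\le a(u_{n+1}-u_n,mw)\le CD_n^2.$$

On $\Gamma_2$ we have $m<1$ only where $u-u_n>b/2$. Thus $0\le1-m\le C(u-u_n)^2$ on $\Gamma_2$. Since $s_n\ge0$, it follows that

$$\int_{\Gamma_2}(s_{n+1}-s_n)(1-m)w\,da\le\frac C{\lambda_n}\int_{\Gamma_2}(u-u_{n+1})(u-u_n)^2w\,da\le\frac{CD_n^4}{\lambda_n}.$$

Adding the last two estimates and dividing by $\lambda_n$, we find

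$$N_{n+1}-N_n\le C\Big(\frac{D_n^2}{\lambda_n}+\frac{D_n^4}{\lambda_n^2}\Big).$$

The right-hand side tends to zero. Therefore $N_n=o(n)$, which contradicts (3.5). $\square$

Assumption (2.1) and the sign of $f$ cannot be omitted. In the unit square, with $\Gamma_1,\Gamma_2$ the left and right sides and with zero source and flux, we have $u=bx_1$ and $u_n=bx_1/(1+\lambda_n)$. Radial solutions in an annulus also have an error of order $\lambda_n$. Finally, let $u\in K$ be smooth with zero normal derivative on $\Gamma$. Then the data $q=0$ and $f_n=f=-\Delta u$ give $u_n=u$.

## 4. An optimality result

In this section we assume (2.1) and (2.4), fix a constant $b>0$, and suppose that

$$q=0,\qquad\Gamma_1\text{ and }I\text{ are nonempty open arcs of }\Gamma\text{ with disjoint closures}.\tag{4.1}$$

The set $\Gamma_2$ will be a subset of $I$, and $\Gamma_3=\Gamma\setminus(\Gamma_1\cup\Gamma_2)$. Until the end of the proof of Lemma 6, constants depend only on $\Omega,\Gamma_1,I$ and $b$, unless indicated otherwise.

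Let $\Psi$ map $\Omega$ conformally onto a rectangle $\mathcal R=(0,b)\times(0,L)$, so that $\Gamma_1$ and $I$ go to the left and right sides. Put $\bar u=\operatorname{Re}\Psi$, and put $j=|\Psi'|$ on $I$. Then $\bar u\in\widetilde K$ and $\bar u=b$ on $I$. A computation in $\mathcal R$ shows that

$$a(\bar u,v)=\int_Ijv\,da\qquad\forall\,v\in V.\tag{4.2}$$

Let $d(x)$ be the distance from $x$ to the set of the two end points of $I$. By (F1) and the Schwarz–Christoffel formula, $1/\Psi'$ is bounded in $\Omega$ and

$$c\,d^{-1/2}\le j\le C\,d^{-1/2},\qquad|j'|\le C\,d^{-3/2}\qquad\text{on }I,\tag{4.3}$$

where $j'$ is the derivative with respect to arc length.

We first replace sets by densities. Let

$$\mathcal M=\{\theta\in L^2(I):0\le\theta\le1\}.$$

With the weak topology of $L^2(I)$, this is a compact metrizable space. For $\theta\in\mathcal M$, let $e_n(\theta)\in V$ be the solution $e$ of

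$$a(e,v)+\frac1{\lambda_n}\int_I\theta ev\,da=\int_Ijv\,da\qquad\forall\,v\in V.\tag{4.4}$$

For fixed $n$, the map $e_n:\mathcal M\to V$ is continuous. Indeed, subtracting the equations gives

$$\|e_n(\theta')-e_n(\theta)\|_V\le\frac C{\lambda_n}\,\|(\theta-\theta')e_n(\theta)\|_{V'}.$$

As $\theta'\to\theta$ in $\mathcal M$, the product on the right tends to zero weakly in $L^2(I)$. It tends to zero strongly in $V'$ because the trace operator is compact.

**Lemma 6.** *There exist $0<c_1<c_2$ with the following property. Let $\varepsilon_n\to0$ with $\varepsilon_n\ge\rho(\lambda_n)$, and let $\theta_0\in\mathcal M$ be Lipschitz with $\inf\theta_0>0$. Then there exist $\theta_n\in\mathcal M$ such that $\theta_n\to\theta_0$ in $L^2(I)$ and*

$$c_1\varepsilon_n<\|e_n(\theta_n)\|_V<c_2\varepsilon_n\qquad\text{for all large }n.\tag{4.5}$$

*Proof.* We fix a large $n$ and write

$$\lambda=\lambda_n,\qquad\varepsilon=\varepsilon_n,\qquad t=\varepsilon^2,\qquad R=\max(t,\lambda^{1/4}).$$

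The plan is to prescribe a flux and a temperature drop, and then to choose the density which links them.

i) *A bounded flux.* The set $I\cap\{d<t\}$ consists of two arcs $J_1,J_2$. Put $J_i'=J_i\cap\{d>t/2\}$ and define

$$\widetilde j=j\ \text{ on }I\setminus(J_1\cup J_2),\qquad\widetilde j=\frac1{|J_i'|}\int_{J_i}j\,da\ \text{ on }J_i',\qquad\widetilde j=0\ \text{ on }J_i\setminus J_i'.$$

By (4.3), $0\le\widetilde j\le C_0/\varepsilon$ on $I$ and $\|j-\widetilde j\|_{L^{4/3}(J_i)}\le Ct^{1/4}$. Since $j-\widetilde j$ has mean zero on each $J_i$, inequality (2.8) gives

$$\Big|\int_I(j-\widetilde j)v\,da\Big|\le C\varepsilon\|v\|_V\qquad\forall\,v\in V.\tag{4.6}$$

ii) *A temperature drop of small energy.* Consider the function equal to $j/\theta_0$ on $I\cap\{d\ge R\}$ and to $0$ on $\Gamma_1$. By (4.3), its Lipschitz constant is at most $C(\theta_0)R^{-3/2}$. Let $w_0\in V$ be a nonnegative extension with the same Lipschitz constant.

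Let $\xi$ equal $1$ for $d\le R$, equal $0$ for $d\ge\sqrt R$, and be affine in $\log d$ in between. Then $\xi\in V$ and $\|\xi\|_V\le C|\log R|^{-1/2}$. Put

$$w=\lambda\Big(w_0+\frac{C_0}{\varepsilon}\,\xi\Big).$$

Since $R\ge\lambda^{1/4}$, we have

$$\|w\|_V\le C(\theta_0)\lambda^{5/8}+\frac{C\lambda}{\varepsilon\,|\log R|^{1/2}}.$$

For large $n$ the first term is at most $\rho(\lambda)\le\varepsilon$. If $R=\lambda^{1/4}$, the second term is at most $C\rho(\lambda)^2/\varepsilon\le C\varepsilon$. If $R=t$, then $\lambda\le\varepsilon^2$ and the second term is again at most $C\varepsilon$. Thus, with a constant independent of $\theta_0$,

$$\|w\|_V\le C\varepsilon.\tag{4.7}$$

iii) *The density.* Define $\theta_n=\lambda\widetilde j/w$ on $I$. Where $d\ge R$ we have $w\ge\lambda j=\lambda\widetilde j$. Where $d<R$ we have $w\ge\lambda C_0/\varepsilon\ge\lambda\widetilde j$. Hence $\theta_n\in\mathcal M$. Moreover, $\theta_n=\theta_0$ where $d\ge\sqrt R$, so $\theta_n\to\theta_0$ in $L^2(I)$.

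iv) *The two estimates.* Let $e=e_n(\theta_n)$. By (4.4),

$$a(e-w,v)+\frac1\lambda\int_I\theta_n(e-w)v\,da=\int_I(j-\widetilde j)v\,da-a(w,v)\qquad\forall\,v\in V.$$

We take $v=e-w$ and use (4.6) and (4.7). This gives $\|e\|_V\le C\varepsilon$.

For the opposite bound take $v=(1-2d/t)^+$ in (4.4). Then $\theta_nv=0$ on $I$ and $\|\nabla v\|\le C$. By (4.3),

$$C\|e\|_V\ge a(e,v)=\int_Ijv\,da\ge c\,t^{1/2}=c\,\varepsilon.\qquad\square$$

The densities $\theta_n$ depend on $n$. The next theorem replaces them by a single set.

**Theorem 7.** *Assume (2.1), (2.4) and (4.1), and let $b>0$ be a constant. Let $\varepsilon_n>0$ satisfy $\varepsilon_n\to0$ and*

$$\limsup_{n\to\infty}\frac{\varepsilon_n}{\rho(\lambda_n)}>0.\tag{4.8}$$

*Then there exist a measurable set $\Gamma_2\subset I$ satisfying (2.2) and an infinite set $\mathcal N\subset\mathbb N$ with the following properties.*

a) *For $f_n=f=0$ we have $u=\bar u$ and*

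$$c\,\varepsilon_n\le\|u_n-u\|_V\le C\,\varepsilon_n\qquad\forall\,n\in\mathcal N.$$

b) *Suppose that $\varepsilon_n=\rho(\lambda_n)$. Then, for every $p>2$ and every $f\in L^p(\Omega)$, the solutions with $f_n=f$ satisfy*

$$\|u_n-u\|_V\le C(f)\,\lambda_n^{1/2}|\log\lambda_n|^{-1/4}\qquad\forall\,n\in\mathcal N.$$

*Proof.* a) After passing to a subsequence and multiplying $\varepsilon_n$ by a constant, we may assume that $\varepsilon_n\ge\rho(\lambda_n)$. For $k\ge1$ consider the sets

$$\mathcal A_k=\bigcup_{n\ge k}\{\theta\in\mathcal M:c_1\varepsilon_n<\|e_n(\theta)\|_V<c_2\varepsilon_n\},\qquad\mathcal B_k=\Big\{\theta\in\mathcal M:\int_I\theta(1-\theta)\,da<\frac1k\Big\}.$$

The set $\mathcal A_k$ is open because the maps $e_n$ are continuous. It is dense by Lemma 6, since the functions $\theta_0$ allowed there are dense in $\mathcal M$.

The set $\mathcal B_k$ is open because the $L^2$ norm is weakly lower semicontinuous. It contains all characteristic functions, and these are dense in $\mathcal M$. Indeed, to approximate $\theta$, divide $I$ into short arcs $J$ and keep in each of them a subarc of length $\int_J\theta\,da$.

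By Baire's theorem, some $\theta$ belongs to all the sets $\mathcal A_k$ and $\mathcal B_k$. It is the characteristic function of a measurable set $\Gamma_2\subset I$. The functions $\bar e_n=e_n(\theta)$ satisfy

$$c_1\varepsilon_n<\|\bar e_n\|_V<c_2\varepsilon_n\tag{4.9}$$

for all $n$ in an infinite set $\mathcal N$. We have $|\Gamma_2|>0$, since otherwise $\bar e_n=\bar u$ for all $n$. Also $\bar u\in K$. Thus (2.2) holds.

By (4.2) and (4.4), the function $z=\bar u-\bar e_n$ satisfies

$$a(z,v)=\frac1{\lambda_n}\int_{\Gamma_2}(b-z)v\,da\qquad\forall\,v\in V.$$

Testing with $z^-$ shows that $z\ge0$. Hence $z$ is the solution $u_n$ of Problem $\mathcal P_n$ with $f_n=0$. Now $u_n\to u$ by Theorem 1, and $u_n\to\bar u$ along $\mathcal N$ by (4.9). Therefore $u=\bar u$, and (4.9) is the required estimate. Lemma 2 also shows that $\bar e_n\ge0$.

b) The constants may now depend on $f$. Let $\widehat u$ be the solution of Problem $\mathcal P$ with source $f$ and with $I$ in place of $\Gamma_2$. Put $U=\widehat u\circ\Psi^{-1}$.

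Even reflection across the horizontal sides of $\mathcal R$ turns $U$ into a periodic solution of an obstacle problem in a strip. The obstacle is zero and the boundary values are $0$ and $b$. The source belongs to $L^p(\mathcal R)$ because $1/\Psi'$ is bounded. The $W^{2,p}$ regularity theorem for the obstacle problem [10, Chapter IV] gives $U\in W^{2,p}(\mathcal R)\subset C^1(\overline{\mathcal R})$.

Let $\eta$ be a smooth function on $\overline{\mathcal R}$ which equals $1$ on the right side and is supported where $U\ge b/2$. Put $\tau=(\eta\,\partial_1U)\circ\Psi$. Since $p>2$, functions in $W^{1,p}(\mathcal R)$ are bounded and multiply $H^1(\mathcal R)$ continuously into itself. By conformal invariance,

$$\|\tau v\|_V\le C\|v\|_V\qquad\forall\,v\in V.$$

The function $\mu=-\Delta\widehat u-f\in L^p(\Omega)$ is nonnegative and satisfies $\mu\widehat u=0$ and $\mu\tau=0$. Green's formula in $\mathcal R$, followed by (4.4), gives for all $v\in V$

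$$\begin{aligned}a(\widehat u,v)+\ell(v)&=\int_Ij\tau v\,da+\int_\Omega\mu v\,dx\\&=a(\bar e_n,\tau v)+\frac1{\lambda_n}\int_{\Gamma_2}\tau\bar e_nv\,da+\int_\Omega\mu v\,dx.\end{aligned}\tag{4.10}$$

Fix $k>0$ with $k\|\tau\|_{L^\infty}\le b/2$. For $n\in\mathcal N$ put

$$w_1=\tau\min(\bar e_n,k),\qquad w_2=\tau(\bar e_n-k)^+,\qquad y=u_n-\widehat u+w_1.$$

Then $\widehat u-w_1\in\widetilde K$, $\ \|w_1\|_V\le C\varepsilon_n$ and $|w_2|\le C\bar e_n^{\,2}$. We take $v=\widehat u-w_1$ in (1.2) and $v=y$ in (4.10). Since $y=u_n-b+w_1$ on $\Gamma_2$, we obtain

$$a(y-w_1,y)+a(\bar e_n,\tau y)+\frac1{\lambda_n}\int_{\Gamma_2}(y+w_2)y\,da+\int_\Omega\mu y\,dx\le0.$$

Here $\mu y=\mu u_n\ge0$ and $(y+w_2)y\ge-w_2^2/4$. Consequently,

$$\|y\|_V^2\le C\varepsilon_n\|y\|_V+C\varepsilon_n^4/\lambda_n.$$

As $\varepsilon_n^2=\rho(\lambda_n)^2\le C\lambda_n$, it follows that $\|u_n-\widehat u\|_V\le C\varepsilon_n$ for $n\in\mathcal N$. Theorem 1 then gives $\widehat u=u$, which finishes the proof. $\square$

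Theorems 5 and 7 describe all the orders which occur along subsequences. For zero source and flux, *a positive null sequence $\{\varepsilon_n\}$ is the exact order of $\|u_n-u\|_V$ along a subsequence, for some admissible partition, if and only if (4.8) holds.* In particular, the convergence in Theorem 1 can be arbitrarily slow. Theorem 5 b) shows that the restriction to $\mathcal N$ cannot be removed from Theorem 7. For instance, no partition attains the order $\rho(\lambda_n)$ along the whole sequence $\lambda_n=2^{-n}$.

## 5. Convergence rate of optimal pairs

Theorem 5 a) only requires the sources $f_n$ to be bounded. It therefore applies to optimal controls, for any perturbation of the cost which satisfies (2.6).

**Theorem 8.** *Assume (2.1), (2.2), (2.4) and (2.6), and let $0\le q\in L^2(\Gamma_3)$. Let $(u^*,f^*)$ be a solution of Problem $\mathcal Q$ and, for each $n$, let $(u_n^*,f_n^*)$ be a solution of Problem $\mathcal Q_n$.*

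a) *Suppose that $f^*\le0$, which is always the case when $\phi\le0$. Then, for all sufficiently large $n$,*

$$\|u_n^*-u^*\|_V\ge c\,\lambda_n^{1/2}|\log\lambda_n|^{-1/4}.\tag{5.1}$$

b) *Assume (4.1), let $\Gamma_2$ and $\mathcal N$ be given by Theorem 7 with $\varepsilon_n=\rho(\lambda_n)$, and let $\phi_n=\phi=\bar u$. Then $(u^*,f^*)=(\bar u,0)$, inequality (5.1) holds, and*

$$\|u_n^*-u^*\|_V+\|f_n^*-f^*\|\le C\,\lambda_n^{1/2}|\log\lambda_n|^{-1/4}\qquad\forall\,n\in\mathcal N.$$

*Proof.* Let $u_n^0$ be the solution of Problem $\mathcal P_n$ with zero source. Comparing the costs of $(u_n^*,f_n^*)$ and $(u_n^0,0)$ gives

$$\delta_n\|f_n^*\|^2\le\omega_n\|u_n^0-\phi_n\|^2.\tag{5.2}$$

a) By (5.2), (2.6) and Theorem 1, the sequence $\{f_n^*\}$ is bounded in $L^2(\Omega)$. If $f^*\le0$, Theorem 5 a) with $f=f^*$ and $f_n=f_n^*$ gives (5.1).

Now let $\phi\le0$, and let $u'$ solve Problem $\mathcal P$ with the source $\min(f^*,0)$. Put $\psi=(u'-u^*)^+$. We test the inequality for $u'$ with $u'-\psi$ and the inequality for $u^*$ with $u^*+\psi$. This gives $a(\psi,\psi)\le0$, so $\phi\le0\le u'\le u^*$. Thus the first term of the cost does not increase when $f^*$ is replaced by $\min(f^*,0)$. The second term strictly decreases unless $f^*\le0$. By optimality, $f^*\le0$.

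b) By Theorem 7 a), the pair $(\bar u,0)$ is admissible. It is the only pair with zero cost, so it is the unique solution of Problem $\mathcal Q$, and part a) applies.

For $n\in\mathcal N$ we have $\|u_n^0-\bar u\|_V\le C\rho(\lambda_n)$. Then (5.2) gives $\|f_n^*\|\le C\rho(\lambda_n)$. Finally, we test the inequality for $u_n^*$ with $u_n^0$ and the inequality for $u_n^0$ with $u_n^*$. The penalty term is monotone, so $\|u_n^*-u_n^0\|_V\le C\|f_n^*\|$ with $C$ independent of $n$. The triangle inequality gives the result. $\square$

These results have the following physical interpretation.

i) Under the assumptions of Theorem 5, the incoming heat flux always concentrates. Whatever the layout of the exchanging surface $\Gamma_2$, a flux of size $r$ enters through a set of length at most $Cr^2$. Newton's law can deliver this flux only through a temperature drop on that set. Neither the layout nor a bounded distributed control can bring the error below the order $\rho(\lambda_n)$.

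ii) The layouts which attain this order are finely perforated. Near the ends of $I$, the active fraction of the surface is proportional to the flux of the limit problem. The temperature drop is then almost constant there, and it decays logarithmically into the body. The low energy of this logarithmic profile accounts for the gain $|\log\lambda_n|^{-1/4}$.

## References

[1] V. V. Andrievskii, The highest smoothness of the Green function implies the highest density of a set, *Ark. Mat.* 42 (2004), 217–238.

[2] P. Bartman-Szwarc, A. Ochal and D. A. Tarzia, Finite element approximation of a hemivariational inequality for steady-state heat conduction: double-limit convergence of penalization and discretization, arXiv:2609.35538.

[3] J. Bollati, C. M. Gariboldi and D. A. Tarzia, Explicit solutions for distributed, boundary and distributed-boundary elliptic optimal control problems, arXiv:1902.09261.

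[4] M. Boukrouche and D. A. Tarzia, Convergence of distributed optimal control problems governed by elliptic variational inequalities, *Comput. Optim. Appl.* 53 (2012), 375–393; arXiv:1309.4876.

[5] M. Costabel and M. Dauge, A singularly perturbed mixed boundary value problem, *Comm. Partial Differential Equations* 21 (1996), 1919–1949.

[6] P. L. Duren, *Univalent Functions*, Springer, New York, 1983.

[7] A. Eremenko and P. Yuditskii, Comb functions, *Contemp. Math.* 578 (2012), 99–118.

[8] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, New York, 1981.

[9] G. Gravina and G. Leoni, Higher order Gamma-limits for singularly perturbed Dirichlet–Neumann problems, arXiv:1810.02306.

[10] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[11] I. Mazari and Y. Privat, Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients, arXiv:2110.05930.

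[12] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.

[13] M. Sofonea and D. A. Tarzia, Convergence results for optimal control problems governed by elliptic quasivariational inequalities, arXiv:2005.11788.
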